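\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact minimax risk of nonparametric extremal quantile regression with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional quantiles beyond the range of the data must be estimated by smoothing and extrapolation together, and each operation creates a bias. We study the best possible accuracy in the heavy-tailed location--scale tail model of Yoshida (2019). The location function, the scale function, the baseline distribution and the extreme value index are all unknown. Let the predictor have dimension $d$, let the functions have smoothness $s$, and let $\delta$ be the second-order exponent of tail proportionality. We show that the minimax relative error, uniformly over the predictor and the quantile level, is asymptotic to $C^*(\log n/n)^r$ with $1/r=2+d/s+1/\delta$, and we identify $C^*$. This holds whenever the index differs from $\delta$ and extrapolation of the baseline does not dominate. In the remaining cases we find the minimax rate. The constant comes from an extremal problem in $L_{2+1/\delta}$ and is attained by a rank estimator with a soft-thresholded kernel. We also obtain asymptotic normality and simultaneous confidence bands of asymptotically minimal width. No moment condition is needed.
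\end{abstract}

\section{Introduction}

Flood levels, insurance losses and pollution peaks depend on covariates, and decisions about them often concern events rarer than any in the sample. One then needs the conditional quantile $q_Y(\tau|x)$ of $Y$ given $X=x$ for $\tau$ very close to one, with an error bound valid for the whole curve. This paper determines how small such a bound can be.

Chernozhukov (2005) and Wang et al.\ (2012) treated linear models, and Daouia et al.\ (2013) studied kernel estimators. Einmahl et al.\ (2016) introduced a model of proportional tails, which Bobbia et al.\ (2020) carried over to regression. The latter proved pointwise normality for a kernel estimator of the proportionality factor. Their limit theorem for extreme quantiles concerns bandwidths so wide that the stochastic error of this factor is negligible. Ahmad et al.\ (2020) and Girard et al.\ (2021) used residuals when the entire conditional law, not only its tail, has location--scale form. Yoshida (2020) constructed spline confidence bands, and Engelke et al.\ (2026) survey the field. For problems without covariates, lower bounds are given by Hall and Welsh (1984), Drees (2001) and Novak (2014). We know of no exact minimax constant for extreme conditional quantile curves in this literature.

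Our starting point is Theorem 4 of Yoshida (2019), which concerns $d=1$. A penalized spline fitted at an intermediate level $\tau_I$ is extrapolated to an extreme level $\tau_E$. The stated bound for the root mean squared relative error at a point is
\[
\max\Big\{k^{-\frac{s}{2s+1}}\log\frac{1-\tau_I}{1-\tau_E},\ \{n(1-\tau_I)\}^{-\frac{s}{2s+1}}\Big\},
\quad\text{provided}\quad k^{\frac{s}{2s+1}}(k/n)^{\min\{\gamma,\delta,\rho\}}\to0 .
\]
Here $\gamma$ is the extreme value index (EVI). The exponents $\delta,\rho>0$ measure how fast the conditional tails become proportional and how fast the baseline becomes Pareto. For every admissible tuning this bound is of larger order than
\begin{equation}\label{old}
n^{-r_0}\log n,\qquad 1/r_0=2+1/s+1/\min\{\gamma,\delta,\rho\}.
\end{equation}

We replace this pointwise upper bound by the exact asymptotic value of the uniform minimax risk, in any dimension (Theorem \ref{main}). Our uniform error is always of smaller order than (\ref{old}), and it is smaller by a power of $n$ when $\min\{\gamma,\rho\}<\delta$. Under the conditions of Theorem \ref{main}, not knowing the location function and the baseline costs nothing, even in the constant.

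The route to sup-norm constants, through optimal recovery and a lower bound with independent signs, is due to Korostelev (1993) and Donoho (1994). It was extended to densities by Korostelev and Nussbaum (1999), to anisotropic classes by Bertin (2004), and to random designs by Ga\"iffas (2007). Two additions are needed here. First, a small change of the tail scale can be hidden far out in the tail, so that the information about it is not quadratic. This changes the extremal problem and leads to a threshold that varies inside the smoothing window. Second, the location function must be removed using the tail alone, and without approximating the baseline by a Pareto law.

Section 2 gives the model and the kernel. Section 3 defines the estimator and states the results. Section 4 evaluates them in examples, and Section 5 discusses their limits. The proofs are in the Appendix.

\section{Conditional extremal quantiles}

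\subsection{Extreme value conditions}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The predictor takes values in $\mathcal X=[0,1]^d$ and has a fixed positive density $\mu$, H\"older continuous of some order. Let $D\subset(0,1)^d$ be a nondegenerate closed cube and put $\mu_0=\min_D\mu$. For $s>0$, $\ell=\lceil s\rceil-1$ and a $C^\ell$ function $\phi$ on a convex set, let
\[
[\phi]_s=\max_{|j|=\ell}\ \sup_{x\ne z}\frac{|\partial^j\phi(x)-\partial^j\phi(z)|}{|x-z|^{s-\ell}} .
\]
Fix $s,L,\delta,B>0$, $\rho\in(0,\delta]$, $C_0\ge3$, a nonempty compact set $\mathcal G\subset(0,\infty)$, and a function $\omega$ with $t^{-\rho}\le\omega(t)\to0$ as $t\to\infty$. Let $\mathcal P$ be the class of conditional laws for which there are functions $f$ and $H=e^g$ as follows.

\medskip\noindent{\bf Conditions A}
\begin{enumerate}
\item[A1.] $\|f\|_\infty+[f]_s\le C_0$, $\|g\|_\infty\le C_0$ and $[g]_s\le L$.
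\item[A2.] The marginal distribution function $F$ of $V=Y-f(X)$ is continuous. The function $U(t)=F^{-1}(1-1/t)$ is positive and differentiable for $t\ge C_0$, and there
\[
|\log U(t)-\gamma\log t-c_U|\le C_0t^{-\rho},\qquad |tU'(t)/U(t)-\gamma|\le\omega(t)
\]
for some $\gamma\in\mathcal G$ and $|c_U|\le C_0$.
\item[A3.] With $\bar F=1-F$ and $W=\bar F(V)$,
\[
|P(H(x)W\le t\mid X=x)-t|\le Bt^{1+\delta},\qquad x\in\mathcal X,\ 0<t\le1/C_0 .
\]
\end{enumerate}

Condition A3 says that $P(V>y|X=x)=H(x)\bar F(y)\{1+O(\bar F(y)^\delta)\}$. The remainder need not be smooth, and the body of the conditional law has no regression structure. Uniformly over $\mathcal P$, A2 gives
\begin{equation}\label{vm}
\bar F(y)\asymp y^{-1/\gamma},\qquad -(\log\bar F)'(y)=\frac{1+o(1)}{\gamma y}\qquad(y\to\infty),
\end{equation}
and inversion of A3 gives
\begin{equation}\label{true}
q_Y(\tau|x)=f(x)+U\Big(\frac{H(x)\{1+O((1-\tau)^\delta)\}}{1-\tau}\Big)\qquad(\tau\to1).
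\end{equation}

\noindent{\bf Remark 1.} Conditions A are a uniform version of the model of Yoshida (2019). As in Bobbia et al.\ (2020), we take the marginal law as the baseline. Integrating Yoshida's condition A3$'$ over $x$ shows that the two baselines differ by a factor $1+O(\bar F^\delta)$. Thus $\delta$ is unchanged, and our $\rho$ is the minimum of $\delta$ and the modulus of his second-order parameter. The derivative bound in A2 corresponds to his A2 and A4. His smoothness condition is stated in a Sobolev space, but his bias bound uses a bounded $s$th derivative, and we compare rates under that assumption. His moment condition is not imposed.

\subsection{The kernel}

Put
\[
\nu=\frac ds,\quad a=2+\frac1\delta,\quad r=\frac1{a+\nu},\quad r_1=\frac{\rho}{2\rho+1},\quad c_\delta=\frac{2\delta^2}{(1+\delta)(1+2\delta)} .
\]
To motivate the next definition, note that A3 lets us move $g(x)$ by $h$ while altering the tail only at probabilities of order $|h|^{1/\delta}$. The information in such a change is of order $|h|^a$. Accordingly, define
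\begin{equation}\label{kappa}
\kappa=\inf\Big\{\int_{\mathbb R^d}|\varphi|^a:\ \varphi(0)=1,\ [\varphi]_s\le1\Big\}.
\end{equation}
For $T\ge1$, let $\kappa_T$ and $\varphi_T$ be the value and the minimizer of the same problem on the ball $\{|u|\le T\}$. Lemma \ref{ext} shows that $\varphi_T$ exists and that $0<\kappa_T\uparrow\kappa<\infty$. Extend $\varphi_T$ by zero and set
\begin{equation}\label{psi}
\psi(u,v)=\sgn(\varphi_T(u))\,(|\varphi_T(u)|-v^\delta)_+,\qquad K(u)=\int_0^\infty\psi(u,v)\,dv,\qquad m_K=\int K .
\end{equation}
Direct integration gives
\begin{equation}\label{mom}
K=\frac{\delta}{1+\delta}\sgn(\varphi_T)|\varphi_T|^{a-1},\qquad \int_0^\infty\psi(u,v)^2dv=c_\delta|\varphi_T(u)|^a .
\end{equation}

\noindent{\bf Conditions B}
\begin{enumerate}
\item[B1.] $T$ is fixed, and the tuning parameter satisfies $n^{-r}/\log n\le\eps\le n^{-r}\log n$.
\item[B2.] The bandwidth $b$ and tail probability $p$ are given by $Lb^s=(1+\delta)Bp^\delta=\eps$.
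\end{enumerate}

\section{Rank kernel estimator for extremal quantiles}

Split the indices into sets $I_1,I_2,I_3$ of size $n_1=\lfloor n/\log n\rfloor$ and a remainder $I_4$ of size $n_4\sim n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$, uniformly over $\mathcal P$. An undefined statistic is set to zero.

\subsection{Estimation of the location and scale from intermediate levels}

\noindent{\it Step 1: location.} Let $\gamma_0=\min\{\min\mathcal G,\delta/2\}$ and
\[
p_1=(n^{-1}\log^3n)^{1/\{1+2\delta+\nu(\delta-\gamma_0)\}},\qquad b_1=1/\lceil p_1^{-(\delta-\gamma_0)/s}\rceil .
\]
Partition $\mathcal X$ into cubes $Q$ of side $b_1$. Let $y_1$ be the $\lceil n_1p_1\rceil$th largest response in $I_1$, and put
\[
N_Q(\phi,y)=\#\{i\in I_1:X_i\in Q,\ Y_i-\phi(X_i)>y\},\qquad S_Q(\phi)=\log\frac{1+N_Q(\phi,2y_1)}{1+N_Q(\phi,y_1)} .
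\]
Let $\hat f$ minimize $\max_QS_Q(\phi)-\min_QS_Q(\phi)$ over a finite subset of $\{\phi:\|\phi\|_\infty+[\phi]_s\le C_0\}$ that is a $b_1^s$-net in the supremum norm. So $\hat f$ is chosen to make the residual tails proportional. It estimates $f$ up to an additive constant, which is all we need.

\medskip\noindent{\it Step 2: ranks.} Put $\hat V_i=Y_i-\hat f(X_i)$ and $\hat W_i=n_1^{-1}\#\{j\in I_2:\hat V_j>\hat V_i\}$.

\medskip\noindent{\it Step 3: pilot scale.} Partition $\mathcal X$ into cubes of side $1/\lceil1/b\rceil$. On each cube, fit a polynomial of degree $\ell$ to $p^{-1}1\{\hat W_i\le p\}$, $i\in I_3$, by least squares. Truncate the fit to $[e^{-C_0},e^{C_0}]$ and call its logarithm $\tilde g$.

\medskip\noindent{\it Step 4: correction.} Take a regular grid in $D$ with mesh of order $be^{-\sqrt{\log n}}$, and let $\bar x$ be a grid point nearest to $x\in D$. Define
\begin{gather*}
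\xi_i(z)=\psi\Big(\frac{X_i-z}b,\frac{e^{\tilde g(X_i)}\hat W_i}p\Big)-pK\Big(\frac{X_i-z}b\Big),\\
\hat g(x)=\frac1{m_K}\int K(u)\tilde g(x+bu)\,du+\frac{\sum_{i\in I_4}\xi_i(\bar x)}{p\sum_{i\in I_4}K((X_i-\bar x)/b)} .
\end{gather*}
The first theorem describes the bias and the stochastic error of $\hat g$. Let
\[
\sigma_n^2(x)=\frac{c_\delta\kappa_T}{m_K^2\,nb^dp\,\mu(x)} .
\]

\begin{theorem}\label{scale}
Under Conditions A and B there are random variables $Z(z)$, indexed by the grid, such that w.o.p.
\begin{equation}\label{bias}
\sup_{x\in D}|\hat g(x)-g(x)-Z(\bar x)|\le\eps\,(1-c_\delta\kappa_T/m_K+\zeta_n).
\end{equation}
The deterministic sequence $\zeta_n$ is bounded, and tends to zero if $\delta\notin\mathcal G$. For each $x\in D$, $Z(\bar x)/\sigma_n(x)$ converges in law to $N(0,1)$. Uniformly in $\mathcal P$, $z$ and $0\le t\le\log n$,
\begin{equation}\label{tail}
P(|Z(z)|>t\sigma_n(z))\le2\exp\{-(1-o(1))t^2/2\}.
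\end{equation}
\end{theorem}

\subsection{Estimation of extreme order quantiles}

Let $\hat V_{(j)}$ be the $j$th largest of all $n$ residuals and let $k=\lceil n^{2r_1}\rceil$. We estimate the baseline by the location equivariant method of Pickands (1975) and Dekkers and de Haan (1989):
\[
\hat\gamma=\log_2\frac{\hat V_{(k)}-\hat V_{(2k)}}{\hat V_{(2k)}-\hat V_{(4k)}},\qquad
\hat U(t)=\begin{cases}\hat V_{(\lceil n/t\rceil)},&t\le n/k,\\[2pt]
\hat V_{(k)}+(\hat V_{(k)}-\hat V_{(2k)})\dfrac{(tk/n)^{\hat\gamma}-1}{1-2^{-\hat\gamma}},&t>n/k.\end{cases}
\]
Fix any $A>1$ and let $\mathcal T_n=\{\tau:n^{-A}\le1-\tau\le n^{-r/\delta}\}$. As $r/\delta<1$, this set contains both intermediate and extreme levels. Our estimator is
\[
\hat q_Y(\tau|x)=\hat f(x)+\hat U\big(e^{\hat g(x)}/(1-\tau)\big),
\]
truncated to $[0,n^{1+A\max\mathcal G}]$.

\begin{theorem}\label{point}
Assume Conditions A and B.

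(i) If $\eps=n^{-r}$, then uniformly in $\mathcal P$, $x\in D$ and $\tau\in\mathcal T_n$,
\[
E\Big[\Big\{\frac{\hat q_Y(\tau|x)}{q_Y(\tau|x)}-1\Big\}^2\Big]=O(n^{-2r}+n^{-2r_1}\log^2n).
\]

(ii) If $r_1>r$ and $\eps=o(n^{-r})$, then for $x\in D$ and $\tau_n\in\mathcal T_n$,
\[
\frac1{\gamma\sigma_n(x)}\Big\{\frac{\hat q_Y(\tau_n|x)}{q_Y(\tau_n|x)}-1\Big\}\stackrel{D}{\longrightarrow}N(0,1).
\]
\end{theorem}

We now state the main result. For an arbitrary estimator $\check q$ define the loss
\[
\mathcal E(\check q)=\frac1\gamma\sup_{x\in D,\ \tau\in\mathcal T_n}\Big|\frac{\check q(\tau|x)}{q_Y(\tau|x)}-1\Big| .
\]
Division by $\gamma$ makes the result sharp at every value of the EVI at once. Put
\begin{equation}\label{const}
\eps_n^*=C^*\Big(\frac{\log n}n\Big)^r,\qquad C^*=\left(\frac{2\nu r\,L^\nu\{(1+\delta)B\}^{1/\delta}}{c_\delta\,\kappa\,\mu_0}\right)^r .
\end{equation}

\begin{theorem}\label{main}
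Suppose that $r_1>r$, that is $1/\rho<d/s+1/\delta$, and that $\delta\notin\mathcal G$. Then for every $l\ge1$,
\[
\lim_{n\to\infty}\ \inf_{\check q}\ \sup_{P\in\mathcal P}E\big[\{\mathcal E(\check q)/\eps_n^*\}^l\big]=1 .
\]
More precisely:

(i) Let $\lambda>1$, choose $T$ with $(\kappa/\kappa_T)^r<\lambda$, and take $\eps=(\kappa/\kappa_T)^r\eps_n^*$. Then $\sup_{\mathcal P}P(\mathcal E(\hat q_Y)>\lambda\eps_n^*)\to0$, and every moment of $\mathcal E(\hat q_Y)/\eps_n^*$ is $O(1)$ uniformly over $\mathcal P$.

(ii) Let $\lambda<1$ and $\tau_n\in\mathcal T_n$. Then
\[
\sup_{\check q}\ \inf_{P\in\mathcal P}P\Big(\sup_{x\in D}\Big|\frac{\check q(\tau_n|x)}{q_Y(\tau_n|x)}-1\Big|\le\lambda\gamma\eps_n^*\Big)\to0 .
\]
Part (ii) needs neither assumption of the theorem. It holds even if it is known that $f=0$ and $U(t)=t^\gamma$ for a given $\gamma\in\mathcal G$.
\end{theorem}

\noindent{\bf Remark 2.} By Lemma \ref{quant}, $\hat\gamma$ is uniformly consistent. So for $\lambda>1$, part (i) applied with a slightly smaller $\lambda$ shows that the band $\hat q_Y(\tau|x)\exp(\pm\lambda\hat\gamma\eps_n^*)$ covers $q_Y$ on all of $\mathcal T_n\times D$ with probability tending to one, uniformly over $\mathcal P$. Conversely, a band whose logarithmic half-width is at most $\lambda\gamma\eps_n^*$ with $\lambda<1$ has worst-case coverage tending to zero. To see this, apply (ii) to its geometric midpoint.

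\medskip
The last theorem shows that the condition $r_1>r$ cannot be relaxed.

\begin{theorem}\label{rate}
If $\mathcal G$ has nonempty interior, then for all values of the other parameters
\[
\inf_{\check q}\ \sup_{P\in\mathcal P}E[\mathcal E(\check q)]\asymp(\log n/n)^r+n^{-r_1}\log n ,
\]
and $\hat q_Y$, tuned as in Theorem \ref{main}(i), attains this rate.
\end{theorem}

The second term is the cost of extrapolation without covariates. For $d=1$ we have $r_0<r_1$ and $r_0\le r$, with $r_0=r$ only if $\rho=\delta\le\gamma$. Since $r<1$, this proves the comparison with (\ref{old}) made in Section 1.

\section{Examples}

Let $s\le1$. Every competitor in (\ref{kappa}) satisfies $\varphi(u)\ge1-|u|^s$. Hence $\varphi_T(u)=(1-|u|^s)_+$ for all $T\ge1$, and
\[
\psi(u,v)=(1-|u|^s-v^\delta)_+,\qquad
\kappa=\frac{\pi^{d/2}}{\Gamma(1+d/2)}\,\frac{\Gamma(1+\nu)\Gamma(1+a)}{\Gamma(1+\nu+a)} .
\]
The farther an observation is from $x$, the more extreme it must be to receive weight. The kernel has the shape of Bertin's (2004) anisotropic kernel, with the tail rank as an extra coordinate. For $d=s=\delta=1$ and $\rho>1/2$,
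\[
\eps_n^*=\Big(\frac{6LB\log n}{\mu_0\,n}\Big)^{1/4}.
\]
For $d=1$, $s\le1$ and $\mu_0=1$, letting $\delta\to\infty$ in (\ref{const}) gives the constant of Korostelev (1993).

Next let $Y=f(X)+\sigma(X)Z$ with $Z\sim t_5$, $d=1$, and $f,\log\sigma$ of smoothness $s=2$. This error law is used in the simulation of Yoshida (2019). Here $\gamma=1/5$ and $\delta=\rho=2/5$, so $r=1/5<r_1=2/9$. The pointwise order (\ref{old}) is $n^{-2/15}\log n$. Our error has order $n^{-1/5}$ at a point and $(\log n/n)^{1/5}$ uniformly.

\section{Conclusion}

We have found the exact uniform minimax risk of extremal quantile regression with a common EVI, in the regime where smoothing dominates the error. When $r_1\le r$ or $\delta\in\mathcal G$, we have found only the rate. The results concern interior predictor values and levels with $1-\tau\ge n^{-A}$. The estimator uses $\mu_0$ and the constants that define $\mathcal P$, and sharp adaptation to these remains open.

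We have not studied finite-sample performance. Step 1 is a search over a large net and is not meant as a practical algorithm, whereas the other steps are explicit. The proofs use Step 1 only through (\ref{eta}) below. It can therefore be replaced by $\hat f=0$ when $\min\mathcal G>\delta$. It can also be dropped in the proportional tails model, where $f=0$ is known. In that model Theorem \ref{main} holds without the restriction $\delta\notin\mathcal G$.

\section*{Appendix: Proof of theorems}

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line. They and all order symbols are uniform over $\mathcal P$. We write $\zeta_n$ for any sequence of the form $C\{e^{-c\sqrt{\log n}}+n^{-c\,{\rm dist}(\delta,\mathcal G)}\}$.

We often use the following form of Bernstein's inequality. Consider a sum of independent variables bounded by $C$, with variance at most $Cv$, where $v\ge n^c$. Then w.o.p.\ it differs from its mean by at most $C\sqrt v\log n$. This holds simultaneously for polynomially many sums. For counts of exceedances it also holds simultaneously over thresholds, by monotonicity and bracketing.

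\begin{lemma}\label{ext}
The minimizer $\varphi_T$ exists and $0<\kappa_T\uparrow\kappa<\infty$. The infimum (\ref{kappa}) is unchanged if $\varphi$ is required to have compact support. For every $w$ on $\{|u|\le T\}$ with $w(0)=0$ and $[w]_s\le1$,
\begin{equation}\label{foc}
\Big|\int Kw\Big|\le m_K-\frac\delta{1+\delta}\kappa_T .
\end{equation}
In particular $m_K\ge c_\delta\kappa_T>0$.
\end{lemma}

\begin{proof}
A dilated smooth bump shows that $\kappa<\infty$, and restriction shows that $\kappa_T$ is nondecreasing and at most $\kappa$. On any unit ball, Taylor's formula and the equivalence of norms on polynomials give $\|\varphi\|_{C^\ell}\le C(\|\varphi\|_{L_a}+[\varphi]_s)$. By the Arzel\`a--Ascoli theorem, $\varphi_T$ exists, and hence $\kappa_T>0$. For the same reason, a subsequence of the $\varphi_T$ converges locally in $C^\ell$ to a competitor $\varphi$ on $\mathbb R^d$ with $\int|\varphi|^a\le\lim\kappa_T$. Thus $\lim\kappa_T=\kappa$.

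The derivatives of this $\varphi$ up to order $\ell$ are bounded. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Leibniz' rule gives $[\varphi\chi(\cdot/R)]_s\le1+O(R^{\ell-s})$ as $R\to\infty$. A dilation by a factor $1+o(1)$ yields compactly supported competitors with integral at most $\kappa+o(1)$.

Finally, the constraint set on the ball is convex and contains $1\pm w$. By (\ref{mom}), $K$ is a positive multiple of the gradient of $\int|\varphi|^a$ at $\varphi_T$. So $\int K(1\pm w-\varphi_T)\ge0$, which is (\ref{foc}). The last claim follows with $w=0$.
\end{proof}

\begin{lemma}\label{loc}
Let $\eta=\osc_{\mathcal X}(\hat f-f)$, where $\osc=\sup-\inf$. Then w.o.p.
\begin{equation}\label{eta}
\eta\,t^\gamma\le Ct^\delta n^{-c|\gamma-\delta|}\qquad\text{for } t=p \text{ and } t=n^{-r/\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|Y-V|\le C_0$, (\ref{vm}) gives $y_1\asymp p_1^{-\gamma}$ w.o.p. Also $n_1p_1b_1^d\asymp p_1^{-2\delta}\log^2n$. By A3 and Bernstein's inequality, w.o.p., for all $Q$ and all $y\in[cp_1^{-\gamma},Cp_1^{-\gamma}]$,
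\[
\log\{1+N_Q(f,y)\}=\log\Big(n_1\int_QH\mu\Big)+\log\bar F(y)+O(p_1^\delta).
\]
For $\phi$ in the net put $\Delta=\phi-f$ and $h(\Delta)=\max_Q\osc_Q\Delta$. Let $\Delta_Q$ be the value of $\Delta$ at the centre of $Q$. The count $N_Q(\phi,y)$ lies between the two counts $N_Q(f,y+\Delta_Q\pm h(\Delta))$. Thus, simultaneously for all $\phi$ and $Q$,
\[
S_Q(\phi)=\Lambda(\Delta_Q)+O\big(p_1^\delta+h(\Delta)/y_1\big),\qquad \Lambda(z)=\log\frac{\bar F(2y_1+z)}{\bar F(y_1+z)} .
\]
By (\ref{vm}), $\Lambda'(z)=(1+o(1))/(2\gamma y_1)$ for $|z|\le2C_0$. At a net point within $b_1^s$ of $f$, the criterion of Step 1 is $O(p_1^\delta+b_1^s/y_1)$. The same bound therefore holds at $\hat f$. Taking $\Delta=\hat f-f$ from now on, we obtain
\begin{equation}\label{absorb}
\eta\le C\{y_1p_1^\delta+b_1^s+h(\Delta)\}.
\end{equation}

Enclose $Q$ in a cube $Q'\subset\mathcal X$ of side $Jb_1$, with $J$ a large constant. On $Q'$, $\Delta$ is within $C(Jb_1)^s$ of a polynomial $\pi$ of degree $\ell$. Equivalence of norms on polynomials gives $\osc_Q\pi\le(C/J)\osc_{Q'}\pi$. Hence $h(\Delta)\le(C/J)\eta+C(Jb_1)^s$, with $C$ independent of $J$. For large $J$ the first term can be absorbed in (\ref{absorb}). As $b_1^s\le p_1^{\delta-\gamma_0}\le p_1^{\delta-\gamma}$, we get $\eta\le Cp_1^{\delta-\gamma}$.

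For both values of $t$ we have $p_1\le n^{-c}t$, because $r/\delta=1/(1+2\delta+\nu\delta)$. This proves (\ref{eta}) for $\gamma\le\delta$. For $\gamma>\delta$ it follows from $\eta\le4C_0$.
\end{proof}

\begin{lemma}\label{rank}
Let $\hat W$ be the rank of Step 2 for a new observation $(X,Y)$, and let $P'$ denote probability over that observation. For fixed $C_1\ge1$, w.o.p.
\begin{equation}\label{rk}
|P'(\hat W\le w|X=x)-H(x)w|\le B\{H(x)w\}^{1+\delta}+p\eps\zeta_n
\end{equation}
for all $x\in\mathcal X$ and $0\le w\le C_1p$. Moreover $\|\tilde g-g\|_\infty\le\eps\log^Cn$ w.o.p.
\end{lemma}

\begin{proof}
Let $\bar F_2$ be the empirical survival function of $V_j$, $j\in I_2$. Then $\bar F_2(V+\eta)\le\hat W\le\bar F_2(V-\eta)$. On $\{y:\bar F(y)\le3C_1p\}$ we have w.o.p.
\[
|\bar F_2-\bar F|\le C\sqrt{p/n_1}\,\log n\le p\eps n^{-c},
\]
because $np\eps^2=n^{\nu r+o(1)}$. If $W\le2C_1p$, then $\bar F(V\pm\eta)=W\{1+O(\eta p^\gamma)\}$ by (\ref{vm}). Hence $|\hat W-W|\le e_n:=p\eps\zeta_n$ by (\ref{eta}). If $W>2C_1p$, monotonicity gives $\hat W\ge2C_1p-e_n>C_1p$. Therefore
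\[
\{W\le w-e_n\}\subset\{\hat W\le w\}\subset\{W\le w+e_n\},
\]
and A3 yields (\ref{rk}).

Now condition on the observations in $I_1\cup I_2$. By (\ref{rk}), the responses of Step 3 have conditional mean $H(X_i)+O(\eps)$. They are bounded by $1/p$ and have second moment $O(1/p)$. On each cube, $H$ is within $Cb^s\le C\eps$ of a polynomial of degree $\ell$. Use as basis the monomials rescaled to the cube. By Bernstein's inequality, w.o.p.\ every Gram matrix has eigenvalues of order $n_1b^d$. Likewise, the sums of a basis function times the residuals from that polynomial are $O(n_1b^d\eps+\sqrt{n_1b^d/p}\,\log n)$. The fit thus has uniform error $O(\eps+(n_1b^dp)^{-1/2}\log n)$, which is at most $\eps\log^Cn$ by Conditions B. Truncating and taking logarithms preserve this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scale}]
Condition on the observations in $I_1\cup I_2\cup I_3$, and write $E'$ for the conditional expectation. We work on the event of Lemma \ref{rank}, and set $Z=0$ off it. Fix a grid point $z$, and put $x'=z+bu$ and $\tilde W=e^{\tilde g(X)}\hat W/p$. Since $Bp^\delta=\eps/(1+\delta)$, Lemma \ref{rank} gives, for bounded $v$,
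\begin{equation}\label{cdf}
\Big|p^{-1}P'(\tilde W\le v|X=x')-v\{1+(g-\tilde g)(x')\}\Big|\le\frac{\eps\,v^{1+\delta}}{1+\delta}+\eps\zeta_n .
\end{equation}
With $v_0=|\varphi_T(u)|^{1/\delta}$ we have
\begin{align*}
\psi(u,\tilde W)&=\sgn(\varphi_T(u))\int_0^{v_0}\delta v^{\delta-1}1\{\tilde W\le v\}\,dv,\\
\psi(u,\tilde W)^2&=\int_0^{v_0}2\delta v^{\delta-1}(v_0^\delta-v^\delta)1\{\tilde W\le v\}\,dv .
\end{align*}
Inserting (\ref{cdf}) gives, uniformly for $|u|\le T$ and $i\in I_4$,
\begin{gather}
\big|p^{-1}E'[\xi_i(z)|X_i=x']-K(u)(g-\tilde g)(x')\big|\le\frac{\eps\,\delta\,|\varphi_T(u)|^a}{(1+\delta)(1+2\delta)}+\eps\zeta_n,\label{mean}\\
p^{-1}E'[\xi_i(z)^2|X_i=x']=c_\delta|\varphi_T(u)|^a+o(1).\nonumber
\end{gather}
Define
\[
Z(z)=\frac{\sum_{i\in I_4}\{\xi_i(z)-E'\xi_i(z)\}}{n_4b^dp\,\mu(z)m_K}.
\]
Its conditional variance is $\sigma_n^2(z)(1+o(1))$. Its summands are bounded by $C\sigma_n^2(z)$, and $\sigma_n(z)\le\eps\log^Cn$. Bernstein's inequality gives (\ref{tail}), and Lindeberg's theorem gives the normal limit. In particular $\max_z|Z(z)|\le\eps\log^Cn$ w.o.p.

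For $|u|\le T$ we have $\mu(z+bu)=\mu(z)(1+O(n^{-c}))$. So w.o.p.\ the denominator in Step 4 equals $n_4b^dp\mu(\bar x)m_K(1+O(n^{-c}))$. By (\ref{mean}), the ratio in Step 4 differs from
\[
Z(\bar x)+\frac1{m_K}\int K(u)(g-\tilde g)(\bar x+bu)\,du
\]
by at most $\eps\delta\kappa_T/\{(1+\delta)(1+2\delta)m_K\}+\eps\zeta_n$. The kernel $K$ is H\"older continuous on a ball and zero outside it, so $\|K-K(\cdot+h)\|_1\le C|h|^{\min(s,1)}$. Replacing $\bar x$ by $x$ in the integral therefore costs at most $Ce^{-c\sqrt{\log n}}\|g-\tilde g\|_\infty\le\eps\zeta_n$.

After this replacement, $\tilde g$ cancels against the first term of $\hat g(x)$, leaving $m_K^{-1}\int K(u)g(x+bu)du$. Apply (\ref{foc}) to $w(u)=\{g(x+bu)-g(x)\}/\eps$. It shows that this quantity differs from $g(x)$ by at most $\eps[1-\delta\kappa_T/\{(1+\delta)m_K\}]$. The two bounds add up to (\ref{bias}), because
\[
\frac\delta{1+\delta}-\frac\delta{(1+\delta)(1+2\delta)}=c_\delta .\qedhere
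\]
\end{proof}

\begin{lemma}\label{quant}
There is a random variable $R_n\ge0$ with $E[R_n^l]=O(n^{-lr_1})$ for every $l$ such that w.o.p.\ $\hat\gamma-\gamma=O(n^{-c})$ and, uniformly on $\mathcal T_n\times D$,
\[
\frac{\hat q_Y(\tau|x)}{q_Y(\tau|x)}-1=(\gamma+o(1))\{\hat g(x)-g(x)\}+O(n^{-r}+R_n\log n).
\]
\end{lemma}

\begin{proof}
Let $W_{(j)}$ be the $j$th smallest of the uniform variables $\bar F(V_i)$, and put
\[
R_n=k^{-1/2}+\max_{k\le j\le n}|nW_{(j)}/j-1| .
\]
The sequence $W_{(j)}/j$ is a reverse martingale. Doob's inequality and the moments of the beta variable $W_{(k)}$ give $E[R_n^l]=O(k^{-l/2})$. Hence, for every $c>0$, $R_n\le n^{c-r_1}$ w.o.p.

Fix $x$ and put $\Delta=\hat f(x)-f(x)$. Then $|\hat V_i+\Delta-V_i|\le\eta$ for all $i$, and the same bound holds for the order statistics. By A2, for $k\le j\le Cn^{1-r/\delta}$,
\begin{equation}\label{os}
\hat V_{(j)}+\Delta=U(n/j)\big\{1+O\big(R_n+\eta(j/n)^\gamma\big)\big\}.
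\end{equation}
Let $t=e^{\hat g(x)}/(1-\tau)$. By Theorem \ref{scale}, w.o.p.\ $\sup_D|\hat g-g|=o(1)$, so $cn^{r/\delta}\le t\le Cn^A$. We claim that
\begin{equation}\label{base}
\hat U(t)+\Delta=U(t)\{1+O(n^{-r}+R_n\log n)\}.
\end{equation}
For $t\le n/k$ this follows from (\ref{os}) and (\ref{eta}), as rounding $n/t$ costs $O(1/k)$.

For $t>n/k$, put $R_n'=R_n+\eta(k/n)^\gamma$. Since $\rho\le\delta$, we have $k/n\le n^{-c-r/\delta}$, and (\ref{eta}) gives $R_n'\le R_n+Cn^{-r-c}$. Also $(k/n)^\rho\asymp k^{-1/2}$. So (\ref{os}) and A2 give $\hat V_{(j)}+\Delta=e^{c_U}(n/j)^\gamma(1+O(R_n'))$ for $j=k,2k,4k$. Consequently $\hat\gamma=\gamma+O(R_n')$ and
\[
\hat U(t)+\Delta=e^{c_U}(n/k)^\gamma(tk/n)^{\hat\gamma}(1+O(R_n'))=U(t)\{1+O(R_n'\log n)\},
\]
which proves (\ref{base}).

By (\ref{true}), $q_Y(\tau|x)=f(x)+U(t')$ with $\log(t/t')=\hat g(x)-g(x)+O(n^{-r})$. By A2, $\log\{U(t)/U(t')\}=(\gamma+o(1))\log(t/t')$. As $f$ is bounded, (\ref{base}) now gives the assertion. The final truncation is inactive on this event.
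\end{proof}

\begin{proof}[Proof of Theorem \ref{point}]
Because of the truncation, the relative error is always at most $n^C$. The exceptional events above are therefore negligible in all moments. If $\eps=n^{-r}$, then $\sigma_n\asymp n^{-r}$, and (i) follows from (\ref{bias}), (\ref{tail}) and Lemma \ref{quant}. If $\eps=o(n^{-r})$, then $\sigma_n\asymp(n\eps^{1/r-2})^{-1/2}$ is of larger order than $n^{-r}$. When $r_1>r$, all terms other than $\gamma Z(\bar x)$ are then $o_P(\sigma_n)$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The limit of the risk follows from (i) and (ii) by letting $\lambda\to1$.

\medskip\noindent{\it Part (i).} Put $t_n=\sqrt{2\nu r\log n}$. The choice of $\eps$ means that $n\mu_0b^dp\,\eps^2c_\delta\kappa_T=t_n^2$. Hence $t_n\sigma_n(z)\le\eps c_\delta\kappa_T/m_K$. The grid has $n^{\nu r+o(1)}$ points, so (\ref{tail}) gives
\begin{equation}\label{max}
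P\big(\max_z|Z(z)|>y\,\eps c_\delta\kappa_T/m_K\big)\le n^{\nu r\{1+o(1)-(1-o(1))y^2\}},\qquad 1\le y\le(\log n)/t_n .
\end{equation}
Add this bound to (\ref{bias}). For fixed $y>1$, we get $\sup_D|\hat g-g|\le(y+\zeta_n)\eps$ with probability tending to one. Here $\zeta_n\to0$ because $\delta\notin\mathcal G$. Moreover $n^{-r}+R_n\log n=o(\eps)$ w.o.p., because $r_1>r$. Lemma \ref{quant} proves the first claim. The moment bounds follow by integrating (\ref{max}), whose right side at $y=(\log n)/t_n$ is smaller than every power of $n$.

\medskip\noindent{\it Part (ii): construction.} Fix $\lambda\in(0,1)$. It suffices to prove the claim with $\lambda^2$ in place of $\lambda$. By Lemma \ref{ext} there is a compactly supported $\varphi$ with $\varphi(0)=1$, $[\varphi]_s\le1$ and $\int|\varphi|^a\le\kappa/\lambda$. In this part, $\psi$ and $K$ are defined by (\ref{psi}) from $\varphi$, and $b,p$ by B2 with $\eps=\eps_n^*$.

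Choose $x_1,\dots,x_M\in D$ within distance $1/\log n$ of a minimizer of $\mu$ on $D$, with mutual distances at least $3b\log n$ and $M=n^{\nu r+o(1)}$. With $\chi$ as in the proof of Lemma \ref{ext}, let $\chi_j$ be the multiple of $\chi((\cdot-x_j)/(b\log n))$ with $E\chi_j(X)=1$. For $w\in[0,1]$ set
\begin{align*}
k_j(x,w)&=\psi\Big(\frac{x-x_j}b,\frac wp\Big)-2pK\Big(\frac{x-x_j}b\Big)1\{w>1/2\},\\
\Psi_j(x,w)&=\lambda\eps\{k_j(x,w)-\chi_j(x)Ek_j(X,w)\}.
\end{align*}
The function $k_j(\cdot,w)$ is supported on a set of volume $O(b^d)$, and $\chi_j=O((b\log n)^{-d})$. So the subtracted term is $o(1)$ times $k_j(\cdot,w)$, both in the supremum norm and in the $L_2(\mu)$ norm. The $\Psi_j$ have disjoint supports in $x$, and
\[
|\Psi_j|\le C\eps,\qquad \int_0^1\Psi_j(x,w)\,dw=0,\qquad E\Psi_j(X,w)=0 .
\]
For $\theta\in\{-1,1\}^M$, let $W$ given $X=x$ have density $1+\sum_j\theta_j\Psi_j(x,w)$, and put $Y=W^{-\gamma}$. Call this law $P_\theta$.

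\medskip\noindent{\it Membership of $\mathcal P$.} Marginally $W$ is uniform, so A2 holds with $f=0$ and $U(t)=t^\gamma$. Put $H(x)=1+\sum_j\theta_j\Psi_j(x,0)$. Since $|\psi(u,v)-\psi(u,0)|\le v^\delta$, for $w\le1/2$ we have
\[
|\Psi_j(x,w)-\Psi_j(x,0)|\le(\lambda+o(1))\eps(w/p)^\delta=(\lambda+o(1))(1+\delta)Bw^\delta .
\]
Integrating in $w$ and using $H=1+O(\eps)$ gives A3.

For A1, write $H(x)=1+\lambda\eps\Phi(x/b)$. The function $\Phi$ is a signed sum of translates of functions $\varphi-c_j\chi(\cdot/\log n)$ with $c_j=o(1)$. Each has seminorm at most $1+o(1)$ and bounded derivatives up to order $\ell$, and their supports are at least $\log n$ apart. Thus $[\Phi]_s\le1+o(1)$. Expanding the logarithm gives $[\log(1+\lambda\eps\Phi)]_s\le\lambda\eps(1+o(1))+O(\eps^2)$. Hence $[g]_s\le(\lambda+o(1))\eps b^{-s}\le L$, and $P_\theta\in\mathcal P$.

\medskip\noindent{\it Reduction to the signs.} As $(1-\tau_n)^\delta\le n^{-r}=o(\eps)$, (\ref{true}) gives
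\[
q_Y(\tau_n|x_j)=(1-\tau_n)^{-\gamma}\{1+\theta_j\lambda\gamma\eps(1+o(1))\}.
\]
An estimator with uniform relative error at most $\lambda^2\gamma\eps$ therefore identifies every $\theta_j$. Give $\theta$ the uniform prior and condition on $X_1,\dots,X_n$. The likelihood factorizes over $j$. So the probability of identifying all signs is at most $\prod_j(1-e_j)$, where
\[
e_j=\frac12\int_{[0,1]^n}\min(h_+,h_-),\qquad h_\pm(w)=\prod_{i=1}^n\{1\pm\Psi_j(X_i,w_i)\}.
\]
Let $\mathcal I_j=\sum_i\int_0^1\Psi_j(X_i,w)^2dw$. By (\ref{mom}) and (\ref{const}),
\[
E\mathcal I_j=(1+o(1))\lambda^2\eps^2n\mu_0b^dp\,c_\delta\int|\varphi|^a\le(\lambda+o(1))\,2\nu r\log n .
\]
The summands of $\mathcal I_j$ are $O(\eps^2)$, so its variance is $O(\eps^2\log n)$. By the usual Bernstein inequality, w.o.p.\ $\mathcal I_j\le E\mathcal I_j+1$ for all $j$.

Write $\min(h_+,h_-)=\sqrt{h_+h_-}\,e^{-|S|}$ with $S=\sum_i{\rm artanh}\,\Psi_j(X_i,w_i)$. Then
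\[
\int\sqrt{h_+h_-}=\prod_i\int_0^1\sqrt{1-\Psi_j(X_i,w)^2}\,dw=\exp\{-(1+o(1))\mathcal I_j/2\}.
\]
Consider the product law with density proportional to $\sqrt{h_+h_-}$. Under it, $S$ has variance $O(\mathcal I_j)$, and it has mean $O(\eps\mathcal I_j)$ because $\int\Psi_j\,dw=0$. Jensen's inequality gives, w.o.p.,
\[
e_j\ge\tfrac12\exp\{-(1+o(1))\mathcal I_j/2-C\mathcal I_j^{1/2}\}\ge n^{-\lambda\nu r-o(1)} .
\]
Hence $\sum_je_j\ge n^{(1-\lambda)\nu r-o(1)}\to\infty$, and $\prod_j(1-e_j)\to0$. The smallest success probability over $\theta$ is at most the average, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The upper bound follows from (\ref{bias}), (\ref{max}) and Lemma \ref{quant}, none of which requires $r_1>r$ or $\delta\notin\mathcal G$. Theorem \ref{main}(ii) gives the first term of the lower bound.

For the second we use a two-point argument in the manner of Hall and Welsh (1984). Let $Y$ be independent of $X$, with $f=g=0$, and let $\gamma$ be interior to $\mathcal G$. Take a smooth $\Theta$ with $0\le\Theta'\le1$, $\Theta(z)=0$ for $z\le0$, and $\Theta(z)=z-1/2$ for $z\ge1$. With $t_0=n^{1/(2\rho+1)}$, $h=c_1t_0^{-\rho}$ and $z=\log(t/t_0)$, consider
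\[
U_0(t)=t^\gamma,\qquad U_1(t)=t^\gamma e^{h\Theta(z)} .
\]
The second law has index $\gamma+h$ and $c_U=-h(\log t_0+1/2)\to0$. Both of its remainders in A2 vanish for $z\ge1$, and are at most $Che^{-\rho z}=Cc_1t^{-\rho}$ otherwise. So both laws belong to $\mathcal P$ when $c_1$ is small.

The laws agree below $t_0^\gamma$, and both exceed it with probability $1/t_0$. At $y=t_0^\gamma e^{\gamma z}$ with $z>0$, their likelihood ratio is $\exp\{O(h(1+z))\}$. Given an exceedance, $z$ is standard exponential under the first law. The $\chi^2$ divergence is thus $O(h^2/t_0)=O(1/n)$, and it stays bounded for $n$ observations. At $1-\tau=n^{-A}$, the two quantiles have relative difference of order $h\log n\asymp n^{-r_1}\log n$. Le Cam's two-point inequality completes the proof.
\end{proof}

\end{document}
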